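# The Exact Limit of Fair Cooperative Traffic Signal Control on Large Grids with Short Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Cooperative signal controllers are usually compared with one another, because the best possible travel time is unknown. We determine it for large two-way grids, in a fluid model with two-phase signals, lost time, minimum green fractions, and steady or Poisson arrivals. We assume that driving one block takes no longer than the time lost in one signal cycle. Traffic either goes straight, with one rate per compass direction, or is balanced, with rare turns split equally between left and right. For every strictly feasible demand, the least delay over all nonanticipating controllers converges to an explicit formula as the grid grows and the turning fraction vanishes. For balanced traffic at degree of saturation $s$, the optimal ratio of travel time to free-flow time is $\max\{1,\,2-2(1/s-1)^2\}$. The lower bound counts meetings between oncoming vehicles, and an explicit signal plan matches it. The condition on block length is sharp. Without turns, the formula also holds with spillback, provided backward waves are no faster than vehicles.

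**Index Terms**—Traffic signal control, Cooperation, Fairness, Travel time, Green wave, Lower bounds

## 1 Introduction

Cooperation between intersections is meant to shorten trips. Learning-based controllers such as PressLight [2] and CoLight [3] pursue it through their rewards or their communication structure. The FCTSC algorithm of Shao et al. [1] pursues it through fictitious play, while reserving a minimum fraction of green time for each movement. All three are evaluated by average travel time on grids.

Such evaluations leave two questions open. How much can cooperation reduce travel time? How much travel time does fairness cost? The regret bound in [1] concerns one-round pressure rewards, and the guarantee for max-pressure control [4] concerns stability. Neither identifies the smallest achievable travel time. Optimal control of general queueing networks is intractable [5], so an exact answer must use the structure of roads.

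We use the fact that streets are two-way. To economize on green time, a signal must serve opposite streams together, and vehicles served together meet each other nearby. The total number of meetings, however, is determined by the flows and the time spent on the road. Saving green time therefore costs travel time. We compute this cost and show that a grid can be operated without any other loss of leading order. The contributions are as follows:

- We prove a lower bound for every nonanticipating controller on every network of four-way intersections with short blocks and equal left and right turning fractions (Theorem 2).
- We give the Alternating Wave Signal Control (AWSC) algorithm. On large grids with short blocks, it matches the lower bound for straight traffic with four arbitrary, strictly feasible rates, and for balanced traffic with rare turns (Theorem 3). The resulting formula, Eq. (4), includes the exact cost of fairness.
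- We show that the formula fails for every block length above our threshold (Theorem 4). For straight traffic, it also holds in the kinematic wave model with spillback, if backward waves are no faster than vehicles (Theorem 5).
- We deduce the value of cooperation in this limit for balanced traffic. At 80% saturation, no controller improves on simultaneous fixed-time switching by more than 6.25%.

## 2 Related Works

Classical coordination optimizes within a family of periodic plans. Morgan and Little [6] maximize bandwidth on one street, and Newell [7] studies offsets under heavy flow. Panaggio et al. [8] analyze asymmetric timings of an idealized two-way street. Sadek et al. [9] coordinate grids by giving perfect progression in two perpendicular directions at a time, and this diagonal wave is an ingredient of our plan. Friedman et al. [10] and Lin et al. [11] avoid stops by matching vehicle speeds to the signal rhythm. Daganzo and Geroliminis [12] derive flow–density relations for given timings. These works do not bound the performance of arbitrary adaptive controllers. We know of no earlier formula for the optimal travel time on a two-way grid across its feasible demands.

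Several of our tools are established. The fluid model is of the type studied in [13]. Quadratic potentials were used to bound queueing performance in [14], [15], and counting oncoming vehicles underlies the moving-observer method [16]. Pairing a bilinear conservation identity with a layered construction comes from the theory of compensated compactness [17]. Our comparison arguments use cumulative counts as in [18], [19].

## 3 System Overview and Problem

### 3.1 System Overview

Units are chosen so that the free-flow speed and the saturation flow both equal 1.

**Definition 1 (Four-Way Network).** Each of finitely many intersections has four incoming links, grouped into two *axes* of opposing links. An interior link $e$ joins two intersections and has travel time $\ell_e>0$. Its reverse $\bar e$ has the same travel time. An *entry link* comes from outside, and its reverse is an *exit link*. Both have travel time zero.

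Of the traffic discharged from a link, a fraction $\alpha<1/2$ turns left, a fraction $\alpha$ turns right, and the rest goes straight. Let $R_{ee'}$ be the fraction passing from $e$ to $e'$. We assume that all traffic eventually leaves, so $R^k\to0$.

The cumulative arrivals $A_e(t)$ on entry links are either steady, $A_e(t)=\beta_et$, or independent Poisson processes of rates $\beta_e$. On other links $A_e=0$ and $\beta_e=0$. The mean link flows are $\lambda_e=((I-R^\top)^{-1}\beta)_e$.

**Definition 2 (Controller and Fairness).** A controller gives each axis $a$ a green set $G_a$, which is a locally finite union of time intervals. The two green sets at an intersection are at distance at least $\kappa>0$, the lost time per switch. The controller may be centralized, randomized and adaptive, but it cannot see future Poisson arrivals. Given floors $f_a\ge0$, it is *fair* if every axis satisfies

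$$\liminf_{T\to\infty}\frac1T\,\mathbb E\,|G_a\cap[0,T]|\ge f_a .$$

This is the constraint of [1], applied to axes in continuous time. We call blocks *short* if $\ell_e\le2\kappa$ for all $e$.

The network starts empty. Let $U_e$ and $D_e$ be the cumulative amounts that have entered and left link $e$, both zero at negative times. Exit links discharge immediately. For a link $e$ of axis $a$,

$$U=A+R^\top D,\qquad D_e(t)=\inf_{0\le t'\le t}\big\{U_e(t'-\ell_e)+|G_a\cap[t',t]|\big\}.\tag{1}$$

Thus a queue discharges at rate 1 whenever it has green. The *content* of a link is $M_e=U_e-D_e$, and its *queue* is $Q_e(t)=U_e(t-\ell_e)-D_e(t)$. Our lower bound uses the discharge rule only through

$$0\le D_e'\le\mathbb 1_{G_a},\qquad D_e(t)\le U_e(t-\ell_e).\tag{2}$$

It therefore also covers holding traffic on green and blocking by downstream queues.

### 3.2 Problem Formulation

Consider an $n\times n$ grid with intersections at $(x,y)=(i\ell_H,j\ell_V)$. Horizontal and vertical axes have floors $f_H$ and $f_V$. Every entry link in direction $d\in\{E,W,N,S\}$ has rate $\lambda_d>0$. We study two settings:

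- **Straight traffic:** $\alpha=0$.
- **Balanced traffic:** $\alpha\ge0$, the four rates are equal, $\ell_H=\ell_V$, and $f_H,f_V\le1/2$.

In both, every link in direction $d$ has mean flow $\lambda_d$. The *cost* of a controller is its mean queue per intersection, including the entry queues:

$$\mathcal Q=\frac1{n^2}\limsup_{T\to\infty}\frac1T\int_0^T\sum_e\mathbb E\,Q_e(t)\,dt.\tag{3}$$

By Little's law, minimizing $\mathcal Q$ minimizes average travel time. Let $\mathcal Q^*$ be its infimum over fair controllers.

TABLE 1: MAJOR NOTATIONS

| Symbol | Description |
|---|---|
| $p\oplus p'$ | $p+p'-pp'$ |
| $m_H,\ m_V$ | $\max\{\lambda_E,\lambda_W\}$ and $\max\{\lambda_N,\lambda_S\}$ |
| $h_-,\ h_+$ | $\max\{f_H,m_H\}$ and $1-\max\{f_V,m_V\}$ |
| $\ell_d$ | block length in direction $d$ |
| $\varepsilon$ | $\alpha+1/n$ |

Stability and fairness force the horizontal green share into $[h_-,h_+]$. We assume *strict feasibility*, $h_-<h_+$. We will show that, for short blocks, $\mathcal Q^*$ converges as $\varepsilon\to0$ to

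$$\Phi(\lambda,f)=\min_{h_-\le h\le h_+}\left\{\frac{2\ell_H}{m_H}\big(\lambda_E\oplus\lambda_W-h\big)^++\frac{2\ell_V}{m_V}\big(\lambda_N\oplus\lambda_S-(1-h)\big)^+\right\}.\tag{4}$$

Constants in $O(\cdot)$ depend only on the four rates, the floors, the block lengths and $\kappa$.

## 4 The AWSC Algorithm

AWSC gives a green wave to the heavier direction of each street. It lets the lighter direction stop, but essentially only while no oncoming traffic is passing. One pattern arranges this with a large horizontal green share, and another with a small one. The algorithm alternates between them along moving fronts.

Firstly, we choose the target flows. Reflect the grid so that $\lambda_W\ge\lambda_E$ and $\lambda_S\ge\lambda_N$. For a small $\delta>0$, put $\hat\lambda=(1+2\delta)\lambda$ and $\hat f=(1+2\delta)f$. Let $h$ attain $\Phi(\hat\lambda,\hat f)$, and write $b=\hat\lambda_W$ and $c=\hat\lambda_S$. Then $b\le h\le1-c$, and $1-b-c$ is bounded away from zero. Define

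$$\rho_E=\frac{(\hat\lambda_E\oplus b-h)^+}{b(1-h)},\qquad\rho_N=\frac{(\hat\lambda_N\oplus c-1+h)^+}{ch}.\tag{5}$$

Both lie in $[0,1]$, because $\hat\lambda_E\le h$ and $\hat\lambda_N\le1-h$. For a horizontal share $\eta$, define flows $q_d$ and densities of stopped traffic $\sigma_d$ by

$$\begin{aligned}q_E(\eta)&=\frac{\eta-b+\rho_Eb(1-\eta)}{1-b},&\sigma_E(\eta)&=2\rho_E(1-\eta),\\ q_N(\eta)&=\frac{1-\eta-c+\rho_Nc\eta}{1-c},&\sigma_N(\eta)&=2\rho_N\eta,\end{aligned}\tag{6}$$

together with $q_W=b$, $q_S=c$ and $\sigma_W=\sigma_S=0$. Substitution gives

$$q_d(h)\ge\hat\lambda_d,\qquad\sum_d\ell_d\sigma_d(h)=\Phi(\hat\lambda,\hat f)=\Phi(\lambda,f)+O(\delta).\tag{7}$$

The last step holds because the objective in Eq. (4) and the ends of its interval are locally Lipschitz in the data.

Secondly, we define two patterns. Each assigns every point $(x,y,t)$ to an axis. Set $P=K_0\kappa/\delta$ and $C=K_0P/\delta$, where $K_0$ is a sufficiently large constant independent of $\delta$. Put

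$$\gamma=\frac{1-b-c+\rho_Ec}{1-b},\qquad\varphi=\frac{\rho_Ec}{\gamma},\qquad P'=(1-b-\varphi)P.$$

Then $0<\gamma\le1$ and $\gamma P'=(1-b-c)P$, so $P/P'=O(1)$.

Let $u=t+x+y$. Split each *cycle* $mP\le u<(m+1)P$ into three consecutive half-open parts, of lengths $bP$, $P'$ and $\varphi P$. Define

$$\nu=\int_0^u\mathbb 1\{u'\text{ lies in part 1 or 2}\}\,du'-2x,\qquad\chi(\nu)=\mathbb 1\{\nu\bmod P'<\gamma P'\}.\tag{8}$$

*Pattern I* assigns the horizontal axis throughout part 1, and in part 2 when $\chi(\nu)=1$. Otherwise it assigns the vertical axis. At a fixed location, $\nu$ advances by exactly $P'$ during part 2. Hence every cycle has horizontal share $\eta_{\rm I}=1-c$.

*Pattern II* is the mirror image, obtained by exchanging the axes, $x\leftrightarrow y$, $E\leftrightarrow N$, $W\leftrightarrow S$ and $b\leftrightarrow c$. Its horizontal share is $\eta_{\rm II}=b$.

Thirdly, we choose fronts across which traffic is conserved. The functions in Eq. (6) are affine in $\eta$, with slopes $q_E'\ge1$ and $q_N'\le-1$. Set

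$$\xi=1+\frac{\sigma_E'}{q_E'},\qquad\zeta=1+\frac{\sigma_N'}{q_N'},\qquad\psi=t-\xi x-\zeta y,\qquad\theta=\frac{h-b}{1-b-c}.\tag{9}$$

Then $\xi,\zeta\in[-1,1]$ and $\theta\eta_{\rm I}+(1-\theta)\eta_{\rm II}=h$.

**Algorithm 1: The AWSC algorithm.**

**Input:** the four rates, the floors, the block lengths, $\kappa$ and $\delta$.

1. Compute $h$ and the parameters above.
2. At intersection $(x,y)$ and time $t$, follow Pattern I if $\psi\bmod C<\theta C$. Otherwise follow Pattern II.
3. Show green to an axis if it is assigned throughout $[t-\kappa,t]$. If neither axis is, show red to both.

An intersection needs only these parameters, its position and a common clock. Its computation per cycle does not depend on $n$.

## 5 Theoretical Analysis

We first verify fairness. We then prove the lower bound, bound the cost of AWSC, and combine the two.

### 5.1 Fairness Analysis

**Theorem 1.** Under strict feasibility, AWSC is fair for all sufficiently small $\delta$.

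*Proof.* Step 3 separates the two green sets by $\kappa$. At a fixed intersection, only $O(1)$ cycles per period $C$ are cut by a change of pattern. The assignment changes $O(1)$ times per cycle, and each change loses at most $\kappa$. The green shares are therefore $h$ and $1-h$, up to an error $O(P/C+\kappa/P)=O(\delta/K_0)$.

For large $K_0$, this error is at most $\delta\min_d\lambda_d$. The horizontal share is then at least $(1-\delta)h\ge(1-\delta)(1+2\delta)f_H\ge f_H$. The vertical case is identical. □

### 5.2 A Lower Bound for Every Controller

In this subsection the network is any four-way network.

**Lemma 1.** If the time-averaged expected total queue stays bounded, then $\mathbb ED_e(T)/T\to\lambda_e$, and the time average of $\mathbb E(M_e-Q_e)$ tends to $\lambda_e\ell_e$.

*Proof.* The moving content $M_e-Q_e$ is at most $\ell_e$, and the total content decreases at a bounded rate. Suppose its expectation at time $T$ were at least a fixed multiple of $T$, for arbitrarily large $T$. Its integral over a following interval of length proportional to $T$ would then be of order $T^2$, a contradiction. Thus $\mathbb EM(T)=o(T)$.

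The first claim follows from $M=A-(I-R^\top)D$. The second follows from $\int_0^T(M_e-Q_e)\,dt=\int_{T-\ell_e}^TU_e\,dt$. □

The next lemma limits the number of meetings. Its left side counts the oncoming vehicles present on a block whenever a vehicle leaves that block.

**Lemma 2.** Every controller satisfies

$$\sum_e\mathbb E\int_0^TM_{\bar e}\,dD_e\le\sum_e\lambda_{\bar e}\,\mathbb E\int_0^TM_e\,dt+\frac T2\sum_e\beta_e.\tag{10}$$

*Proof.* Let $J$ be the permutation matrix of $e\mapsto\bar e$. Reversing a left turn gives a right turn, and the two fractions are equal. Hence $R^\top=JRJ$. The nonnegative matrix $K=(I-R)^{-1}J$ is therefore symmetric, and

$$K(I-R^\top)=J,\qquad(K\beta)_e=\lambda_{\bar e}.$$

Consider $L=\frac12M^\top KM\ge0$. Since $dM=dA-(I-R^\top)\,dD$,

$$dL=M(t-)^\top K\,dA-M^\top J\,dD+\frac12\sum_eK_{ee}\,dA_e,$$

where the last term is present only for Poisson arrivals. For an entry link, $K_{ee}$ is the fraction of its traffic that leaves through $\bar e$, so $K_{ee}\le1$.

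The process $M(t-)$ is predictable and bounded by the total arrivals. We may therefore replace $dA$ by $\beta\,dt$ under the expectation. Now $L(0)=0$ and $L(T)\ge0$ give Eq. (10). □

**Theorem 2.** Consider a four-way network with short blocks, and a fair controller whose time-averaged expected total queue stays bounded. Along some sequence of horizons, the time averages of $\mathbb EQ_e$ converge to limits $\bar Q_e$ with the following property. There are shares $h_a\ge\max\{f_a,\lambda_e,\lambda_{e'}\}$ for the axes $a=\{e,e'\}$, summing to at most 1 at each intersection, such that

$$\sum_e\lambda_{\bar e}\big(\bar Q_e+\lambda_e\ell_e\big)+\frac12\sum_e\beta_e\ \ge\ (1-2\alpha)\sum_{a=\{e,e'\}}(\ell_e+\ell_{e'})(\lambda_e+\lambda_{e'}-h_a)^+.\tag{11}$$

If $\alpha=0$, the inequality also holds for each street separately, with the same shares.

*Proof.* Fix $T$ and restrict the green sets to $[0,T]$. Merge successive greens of one axis, filling the gap, whenever the other axis has no green between them. The resulting sets alternate and still satisfy Eq. (2). If $G_a$ now has $k_a$ intervals, the two axes of an intersection obey

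$$(|G_a|+\kappa k_a)+(|G_{a'}|+\kappa k_{a'})\le T+\kappa.\tag{12}$$

Take an axis $a=\{e,e'\}$. Let $v$ and $v'$ be the discharge rates of $e$ and $e'$, set to zero outside $[0,T]$. Straight traffic from $e'$ enters $\bar e$ and stays there for at least $\ell_e$. Thus

$$M_{\bar e}(t)\ge(1-2\alpha)\int_0^{\ell_e}v'(t-\tau)\,d\tau.$$

Combining this with the symmetric inequality gives

$$\int_0^T\big(M_{\bar e}\,dD_e+M_{\bar e'}\,dD_{e'}\big)\ge(1-2\alpha)\int_{-\ell_{e'}}^{\ell_e}\int_{\mathbb R}v(t)v'(t-\tau)\,dt\,d\tau.\tag{13}$$

Both rates lie in $[0,1]$ and vanish outside $G_a$, so

$$v(t)v'(t-\tau)\ge v(t)+v'(t-\tau)-\mathbb 1_{G_a\cup(G_a+\tau)}(t).$$

The union has measure at most $|G_a|+k_a|\tau|$. Since blocks are short,

$$\int_{-\ell_{e'}}^{\ell_e}|\tau|\,d\tau=\frac{\ell_e^2+\ell_{e'}^2}{2}\le\kappa(\ell_e+\ell_{e'}).$$

The double integral in Eq. (13) is therefore nonnegative and at least

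$$(\ell_e+\ell_{e'})\big(D_e(T)+D_{e'}(T)-|G_a|-\kappa k_a\big).\tag{14}$$

Choose horizons along which all queue averages converge and $\mathbb E(|G_a|+\kappa k_a)/T$ has a limit $h_a$ for every $a$. The constraints on $h_a$ follow from Eq. (12), fairness and Lemma 1. Sum Eq. (13) over the axes and use Eq. (14). Lemmas 1 and 2 then give Eq. (11).

When $\alpha=0$, each street is invariant under $R$ and $J$, so Lemma 2 applies to it separately. □

### 5.3 The Cost of AWSC

We return to the grid. A *lane* is one direction of one street. Let $r$ denote position along a lane, so that $r=x,-x,y,-y$ for $d=E,W,N,S$.

**Definition 3 (Certificate).** Fix a deterministic signal plan. A certificate for a lane, with parameters $(q,\sigma,B)$, is a function $Y$ on $\mathbb R^2$ such that, for all $\tau\ge0$:

1. $Y(r,t+\tau)-Y(r,t)\le|G\cap[t,t+\tau]|$ at each intersection $r$, where $G$ is the lane's green set there.
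2. $Y(r+\tau,t+\tau)\le Y(r,t)$.
3. $|Y(r,t)-q(t-r)+\sigma r|\le B$.

It is *compact* if also $Y(r-\tau,t+\tau)\le Y(r,t)+2\tau$.

A certificate serves as a lower estimate of a cumulative count, and it need not increase in $t$. Conditions 2 and 3 force $\sigma\ge0$. Compactness will be used only for spillback.

**Lemma 3.** Assume straight or balanced traffic, and let $0<\delta\le1$. If every lane in direction $d$ has a certificate $(q_d,\sigma_d,B)$ with $q_d\ge(1+\delta)\lambda_d$, then

$$\mathcal Q\le\sum_d\ell_d\,\frac{(1+\delta)\lambda_d}{q_d}\,\sigma_d+O\Big(\delta+\varepsilon B+\frac1{n\delta}\Big).\tag{15}$$

*Proof.* Put $\mu=(1+\delta)\lambda$. Multiplying each certificate by $\mu_d/q_d\le1$, we may assume $q_d=\mu_d$. In this proof, delete the exit links from $R$.

We first reduce to steady arrivals. Pass each arrival process through a virtual fluid server of rate $\mu_d$, and call the output $\hat A_e$. By the Pollaczek–Khinchine formula, $\mathbb E(A_e-\hat A_e)\le1/(2\delta)$.

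Two monotonicity properties follow from Eq. (1), by induction over time steps of length $\min\{\ell_H,\ell_V\}$. First, larger cumulative arrivals give larger cumulative departures. Second, smaller arrival increments give smaller queues and smaller departure increments. To see the second property, restart Eq. (1) at any time: the later queue and the subsequent departures are both nondecreasing in the initial queue and the input increments.

Hence the expected total content exceeds the content under steady arrivals at rates $\mu$ by at most $2n/\delta$. Assume such steady arrivals from now on.

For a link $e$ in direction $d$ ending at position $r_e$, put

$$Y_e(t)=Y(r_e,t)+(\mu_d+\sigma_d)r_e,$$

so that $|Y_e(t)-\mu_dt|\le B$. If $e$ is interior, let $e^-$ be its predecessor on the lane. Condition 2 gives $Y_e(t)\le Y_{e^-}(t-\ell_e)+(\mu_d+\sigma_d)\ell_e$. In either traffic setting, $|(R^\top Y)_e-Y_{e^-}|\le4\alpha B$.

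Define $z_e=(\mu_d+\sigma_d)\ell_e+4\alpha B$ on interior links and $z_e=B$ on entry links. The vector $X(t)=(Y_e(t))_e-(I-R^\top)^{-1}z$ then satisfies

$$X_e(t)\le(R^\top X)_e(t-\ell_e)\ \text{ on interior links},\qquad X_e(t)\le\mu_dt\ \text{ on entry links}.\tag{16}$$

The finite vector $X^0=\sup_{t\le0}X(t)$ obeys $X^0\le R^\top X^0$. Iterating gives $X^0\le0$. Comparing condition 1 and Eq. (16) with Eq. (1), the same induction over time yields $D\ge X$.

The row vector $\mathbf 1^\top(I-R^\top)$ lists the exit fractions. It is nonnegative, and its entries sum to $4n$. Consequently

$$\sum_eM_e\le\mathbf 1^\top\big(A-(I-R^\top)X\big)\le\sum_ez_e+4nB.$$

Add the term $2n/\delta$ from the reduction. Then subtract the mean moving content $\sum_e\lambda_e\ell_e$ of the original system, given by Lemma 1, and divide by $n^2$. □

**Lemma 4.** Under AWSC, every lane in direction $d$ has a compact certificate with rate at least $(1+\delta)\lambda_d$, with $\sigma\le\sigma_d(h)+O(\delta)$, and with $B=O(\delta^{-2})$.

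*Proof.* We treat one pattern without lost time, then join the patterns, and finally restore the lost time.

*One pattern.* In Pattern I, the indicator of vertical assignment is a function $\iota(x,u)$. Define

$$\begin{aligned}F_W&=\int_0^u\mathbb 1\{u'\text{ lies in part 1}\}\,du',&F_E&=\int_0^\nu\chi(\nu')\,d\nu',\\ F_S&=\int_0^u\iota(x,u')\,du',&F_N&=\rho_N(F_S-2y).\end{aligned}\tag{17}$$

Each function is Lipschitz on its lanes. Its time derivative lies in $[0,1]$ and vanishes unless its axis is assigned.

Along a forward path of speed 1, $F_W$ and $F_S$ are constant. For $F_E$, the derivative of $\nu$ along such a path is $0$ or $-2$. For $F_N$, the derivative is $2\rho_N(\iota-1)\le0$. This proves condition 2.

Along a backward path of speed 1, $u$ increases at rate 2 on westbound and southbound lanes. On eastbound and northbound lanes $u$ is constant, and $\nu$ or $-2y$, respectively, increases at rate 2. This proves compactness.

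Averaging over cycles gives $F_W=bu+O(P)$, $F_S=cu+O(P)$ and $F_E=\gamma((1-\varphi)u-2x)+O(P)$. Moreover,

$$\gamma(1-\varphi)=q_E(1-c),\quad2\gamma\varphi=\sigma_E(1-c),\quad\rho_Nc=q_N(1-c),\quad2\rho_N(1-c)=\sigma_N(1-c).$$

Pattern II is symmetric. So for either pattern $p$, on any fixed lane,

$$F_d^p=q_d(\eta_p)(t-r)-\sigma_d(\eta_p)r+\text{const}+\Delta^p(r,t),\qquad|\Delta^p|\le K_1P,\tag{18}$$

where $K_1$ is a constant.

*Joining the patterns.* Call a function *causal* if it is nondecreasing along every path of speed at most 1 on every street. Subtracting a causal function preserves conditions 1 and 2 and compactness. The functions $u$, $u-2x$ and $u-2y$ are causal. So is $\psi$, because $|\xi|,|\zeta|\le1$.

Let $p(\psi)$ be the pattern in force, and put $Z(\psi)=\int_0^\psi(\eta_{p(\psi')}-h)\,d\psi'$. This function is periodic and $O(C)$. Define

$$\tilde F=q_d(h)(t-r)-\sigma_d(h)r+q_d'Z(\psi)+\Delta^{p(\psi)}(r,t).\tag{19}$$

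By Eq. (9), on each lane $q_d'\psi$ equals $q_d'(t-r)-\sigma_d'r$ up to a constant. Between successive fronts, $\tilde F$ therefore equals $F_d^p$ up to a constant. At a front it jumps by at most $2K_1P$.

The causal function $\Xi_0=\lfloor\psi/C\rfloor+\lfloor\psi/C-\theta\rfloor$ counts the fronts. Hence $\tilde F-2K_1P\,\Xi_0$ has only downward jumps along paths of speed at most 1. It satisfies condition 2 and compactness. It also satisfies condition 1 with assigned time in place of green time.

*Restoring the lost time.* Let $m=\lfloor u/P\rfloor$ and $\tilde\nu=u-2x-m\varphi P$. On parts 1 and 2 we have $\tilde\nu=\nu$. Put

$$\Xi_{\rm I}=\Big\lfloor\frac uP-b\Big\rfloor+\Big\lfloor\frac uP+\varphi\Big\rfloor+\Big(2\Big\lceil\frac{\varphi P}{P'}\Big\rceil+1\Big)m+\Big\lfloor\frac{\tilde\nu}{P'}\Big\rfloor+\Big\lfloor\frac{\tilde\nu}{P'}-\gamma\Big\rfloor.$$

When $m$ increases by 1, the last two terms together fall by at most $2\lceil\varphi P/P'\rceil$. Thus $\Xi_{\rm I}$ is causal. At a fixed location, it rises by at least 1 whenever Pattern I changes its assignment.

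Define $\Xi_{\rm II}$ symmetrically, and let $\Xi=\Xi_0+\Xi_{\rm I}+\Xi_{\rm II}$. Set

$$Y(r,t)=\tilde F-2K_1P\,\Xi_0-\int_{t-\kappa}^t\Xi(r,t')\,dt'.\tag{20}$$

The integral is causal. If the lane's axis is assigned at time $t$ but is not green, the assignment changed during $(t-\kappa,t]$. The time derivative of the integral is then at least 1. This proves condition 1.

Finally, $\Xi_0$ and $\Xi$ are within $O(1)$ of affine functions with slopes $O(1/C)$ and $O(1/P)$, respectively. After a constant is added, $Y$ satisfies condition 3 with $B=O(C)$. Its parameters differ from $q_d(h)$ and $\sigma_d(h)$ by $O(P/C+\kappa/P)=O(\delta/K_0)$. For large $K_0$, Eq. (7) gives the required rate. □

### 5.4 Optimality

**Theorem 3.** Assume $\ell_H,\ell_V\le2\kappa$, strict feasibility, and straight or balanced traffic. For all sufficiently small $\varepsilon=\alpha+1/n$,

$$\Phi(\lambda,f)-O(\varepsilon)\ \le\ \mathcal Q^*\ \le\ \Phi(\lambda,f)+O(\varepsilon^{1/3}).\tag{21}$$

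AWSC with $\delta=\varepsilon^{1/3}$ achieves the upper bound, and does so for any block lengths.

*Proof.* AWSC is fair by Theorem 1. Lemmas 3 and 4 and Eq. (7) bound its cost by $\Phi+O(\delta+\varepsilon\delta^{-2})$. This proves the upper bound.

For the lower bound, take a fair controller of finite cost and apply Theorem 2. On the right side of Eq. (11), keep only the $(n-2)^2$ interior intersections. Let $h$ be the average of their horizontal shares. Then $h\in[h_-,h_+]$, and the average vertical share is at most $1-h$.

For straight traffic, sum over the horizontal streets and use $\lambda_{\bar e}\le m_H$. This gives

$$\frac{m_H}{n^2}\sum_{e\text{ horizontal}}\bar Q_e\ge2\ell_H\big(\lambda_E+\lambda_W-h-\lambda_E\lambda_W\big)-O(1/n).$$

The left side is nonnegative, so the bracket may be replaced by its positive part. The vertical streets give the corresponding bound with $1-h$. Dividing by $m_H$ and $m_V$ and adding yields $\mathcal Q\ge\Phi-O(1/n)$.

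For balanced traffic with rate $\lambda$ and block length $\ell$, apply Eq. (11) to the whole grid:

$$\lambda\mathcal Q+4\lambda^2\ell\ge2\ell(4\lambda-1)-O(\varepsilon).$$

Hence $\mathcal Q\ge\frac{2\ell}{\lambda}(4\lambda-2\lambda^2-1)^+-O(\varepsilon)$. The leading term equals $\Phi$, since $h=1/2$ attains the minimum in Eq. (4). □

### 5.5 Sharpness and Spillback

**Theorem 4.** Let $\ell_H=\ell_V=\ell>2\kappa$. For straight traffic with all rates equal to $1/3$ and zero floors, $\limsup_{n\to\infty}\mathcal Q^*<\Phi$.

*Proof.* Here $\Phi=2\ell/3$. Choose $\tau$ with $\max\{3\kappa,\ell\}<\tau<3\ell/2$, which is possible because $\ell>2\kappa$. Use the classical alternate plan. During $[m\tau+\kappa,(m+1)\tau)$, intersection $(i,j)$ shows horizontal green if $m+i+j$ is even, and vertical green otherwise.

On a lane, measure $r$ from the first intersection, and let $\Gamma$ be the cumulative green time there. Then $Y(r,t)=\Gamma(t-r\tau/\ell)$ is a certificate with $q=(\tau-\kappa)/(2\tau)>1/3$, with $\sigma/q=\tau/\ell-1$, and with $B=O(\tau)$. Apply Lemma 3, letting $n\to\infty$ and then $\delta\to0$. The limiting cost is at most $\frac43(\tau-\ell)<\frac23\ell$. □

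Now consider straight traffic in the kinematic wave model with a triangular fundamental diagram. Let the backward wave speed be $w\in(0,1]$, so that the jam density is $1+1/w$. Entry queues remain unlimited. The counts $D_1,\dots,D_n$ at the successive stop lines of a lane are the largest functions that vanish for $t\le0$, grow by no more than the green time, and satisfy [18], [19]

$$D_1\le A,\qquad D_{k+1}(t)\le D_k(t-\ell_d),\qquad D_k(t)\le D_{k+1}\Big(t-\frac{\ell_d}w\Big)+\Big(1+\frac1w\Big)\ell_d.\tag{22}$$

**Theorem 5.** For straight traffic, Theorem 3 holds in this model for every $w\in(0,1]$.

*Proof.* The counts satisfy Eq. (2), so the lower bound is unchanged.

For the upper bound, scale the compact certificate of Lemma 4 to rate $\mu_d=(1+\delta)\lambda_d$. Subtract a constant so that $\mu_dt-2B\le Y(r_1,t)\le\mu_dt$. Condition 1 and compactness give

$$Y(r_k,t)\le Y\Big(r_k,t-\frac{\ell_d}w+\ell_d\Big)+\frac{\ell_d}w-\ell_d\le Y\Big(r_{k+1},t-\frac{\ell_d}w\Big)+\Big(1+\frac1w\Big)\ell_d.$$

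Let $\hat A$ be as in Lemma 3, extended by zero to negative times. The map $z\mapsto\hat A(z/\mu_d)$ is nondecreasing and 1-Lipschitz. The functions $\hat A(Y(r_k,t)/\mu_d)$ therefore satisfy all the defining constraints, and so they are at most $D_k$.

It follows that the content of the lane is at most

$$A(t)-\hat A(t)+(\mu_d+\sigma)(n-1)\ell_d+2B.$$

Summing over lanes and subtracting the moving content gives Eq. (15) again. The upper bound follows as before. □

## 6 Performance Evaluation

The values in this section are limits computed from Theorem 3. No simulation is involved.

### 6.1 Average Travel Time

Consider balanced traffic at degree of saturation $s=2\lambda<1$. The moving content per intersection tends to $4\lambda\ell$. By Little's law, the optimal ratio of travel time to free-flow time tends to

$$1+\frac{\Phi}{4\lambda\ell}=\max\Big\{1,\ 2-2\Big(\frac1s-1\Big)^2\Big\}.\tag{23}$$

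As a baseline, let all intersections switch simultaneously, with equal shares and cycle length $P$. The cumulative green time minus $r$ is then a certificate with $q=\frac12-\kappa/P$ and $\sigma=1-q$. By Lemma 3 with $\delta=\varepsilon^{1/3}$, the limiting ratio of this plan is at most 2. Table 2 shows how much any controller can save relative to it.

TABLE 2: THE VALUE OF COOPERATION

| Saturation $s$ | 0.5 | 0.6 | 0.7 | 0.8 | 0.9 |
|---|---|---|---|---|---|
| Optimal travel time ratio | 1 | 1.111 | 1.633 | 1.875 | 1.975 |
| Saving is at most | 50% | 44.5% | 18.4% | 6.25% | 1.24% |

### 6.2 Fairness

The floors enter Eq. (4) only through the interval $[h_-,h_+]$. In the limit, they cost nothing exactly when this interval still contains a share that is optimal without floors.

For example, take straight traffic with all rates $1/4$, equal block lengths and $f_H=0$. Every vertical floor up to $9/16$ is free. A floor of $0.7$ raises the optimal travel time ratio from 1 to 2.1.

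## 7 Conclusion

We determined the limiting optimal travel time of fair cooperative signal control on large grids with short blocks, for straight traffic and for balanced traffic with rare turns. A count of meetings between oncoming vehicles bounds every controller, and AWSC attains the bound. The block-length condition cannot be relaxed.

With 5 s lost per switch and a speed of 50 km/h, the condition allows blocks up to about 139 m. It does not cover the 300 m synthetic blocks of [1], and our upper bound is not intended to be accurate on small grids. The optimal value remains open for longer blocks, for frequent or asymmetric turns, and for demands that vary between parallel streets.
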